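# Limits of adaptation in density estimation with an imperfect simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract:** An accurate simulation model makes it possible to estimate the density of the outcome of a technical system much faster than at the usual nonparametric rate. The estimate of Kohler and Krzyżak (2021) achieves this with parameters that depend on the error of the model and on the smoothness of the density. We determine, up to factors $n^{o(1)}$ and relative to the minimax $L_1$ rates, the price of not knowing these quantities. We assume that the model and the input distribution are known, that the model error lies in a Sobolev ball, and that the noise level does not exceed the radius of this ball. Then adaptation is free down to the rate $1/n$. Below $1/n$ it can cost an arbitrarily large power of $n$, and one explicit inequality between pairs of classes describes this cost completely. If larger noise is allowed, the threshold moves from $1/n$ to $1/\sqrt n$.

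**MSC2020 subject classifications:** Primary 62G07; secondary 62C20.

**Keywords and phrases:** Adaptation, density estimation, imperfect models, $L_1$ error, lower bounds, surrogate models.

**Contents**

1. Introduction
2. A new method for choosing a density estimate by real data
3. Main results
4. Application to deterministic systems
5. Proofs

## 1. Introduction

Experiments with a technical system are expensive, so the distribution of their outcome is often estimated with the help of a simulation model. How far such a model can be trusted is usually unknown and has to be judged from the same few experiments. This article studies when that is possible without loss of accuracy.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. We know the distribution $\mathbf P_X$ of the input and a bounded measurable function $m$, the simulation model, which approximates $m^*(x)=\mathbf E\{Y|X=x\}$. We want to estimate the density $g$ of $Y$.

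Kohler and Krzyżak (2021) correct $m$ by a smoothing spline fitted to the residuals and apply a kernel estimate to the output of the corrected model. Suppose that $m^*-m$ has supremum norm and $k$-th order Sobolev seminorm at most $\alpha_n$, that $Y-m^*(X)$ is sufficiently small, and that $g$ is compactly supported and Hölder continuous with exponent $r\le1$. They obtain an expected $L_1$ error of order

$$\Big(\alpha_n\cdot\big(\tfrac{\log n}{n}\big)^{\frac{k}{2k+d}}\Big)^{\frac r{r+1}}.\tag{1.1}$$

For an accurate model this can be any negative power of $n$. However, the bandwidth which leads to (1.1) depends on both $\alpha_n$ and $r$.

Data-dependent bandwidths for surrogate density estimates were studied by Felber, Kohler and Krzyżak (2015a, b). Kohler and Krzyżak (2021) use cross-validation in their simulations. In their Remark 3 they propose the combinatorial method of Devroye and Lugosi (2001) for choosing between their estimate and the standard kernel estimate. The general error bound for this method has a remainder of order $n^{-1/2}$, so it gives no adaptation at faster rates.

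We ask how far (1.1), or any improvement of it, can be attained without knowing the parameters. Write $\alpha_n=n^{-a}$ and assume, as Kohler and Krzyżak do, that the noise level is at most $\alpha_n$. We show that rates $n^{-\rho+o(1)}$ prescribed for a family of classes are attained by a single estimate if and only if each is attainable for its own class and any two satisfy

$$\min\{\rho,\rho'\}\le\max\Big\{1,\ (a'+1)\frac{r}{r+1}\Big\}.\tag{1.2}$$

The right-hand side combines the smoothness $r$ of one class with the accuracy $a'$ of the other. Consequently, up to factors $n^{o(1)}$, all minimax rates can be attained adaptively down to $1/n$, and beyond $1/n$ if either $a$ or $r$ is known. If both are unknown, then $1/n$ is the exact limit, and no estimate attains all the rates (1.1). Without the assumption on the noise level, and with arbitrary $r>0$, the exact limit is $n^{-1/2}$.

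The closest earlier result known to us is due to Liu and Gao (2019). For pointwise density estimation under arbitrary contamination, they show that one can adapt to the contamination level or to the smoothness, but not to both. A related obstruction in inverse problems with unknown noise level goes back to Bakushinskii (1984). In our problem the experiments reveal part of the model error, which leads to a threshold. Restrictions involving pairs of classes appear in Cai and Low (2005) for linear functionals, and Hadiji (2019) describes all attainable rate functions in a bandit problem. We are not aware of such results for imperfect simulation models.

We need some notation. Let $r=r_0+\beta$ with $r_0\in\mathbb N_0$ and $0<\beta\le1$. A function $g$ on $\mathbb R$ is $(r,C)$-smooth if $|g^{(r_0)}(y)-g^{(r_0)}(z)|\le C|y-z|^\beta$ for all $y,z$. Let $\mathcal G(r,C)$ be the set of $(r,C)$-smooth densities which vanish outside $[0,1]$. Their derivatives up to order $r_0$ vanish at $0$ and are therefore bounded by $C$. Hence $\mathcal G(r,C)\subseteq\mathcal G(r',C)$ for $r'\le r$.

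We fix a $C^\infty$ density $g_0$ which vanishes outside $[0,1]$ and is at least $1$ on $[1/4,3/4]$. We call $C$ *admissible* for $r$ if $g_0$ is $(r,C/2)$-smooth. For an integer $k>d/2$, let $\mathcal F_k(\alpha)$ be the set of continuous $f:\mathbb R^d\to\mathbb R$ with

$$\|f\|_\infty\le\alpha\quad\text{and}\quad J_k^2(f)=\sum_{|\gamma|=k}\frac{k!}{\gamma!}\int|\partial^\gamma f|^2\le\alpha^2 .$$

The operator $T_B$ truncates at $\pm B$. The letter $c$ denotes positive constants which may change from line to line and depend neither on $n$ nor on the distribution.

Section 2 describes the selection method, Section 3 states the results, and Section 4 works out an explicit case. Section 5 contains the proofs.

## 2. A new method for choosing a density estimate by real data

Suppose that candidates $\hat g_1,\dots,\hat g_M$ have been computed from the first $n_1=\lfloor n/2\rfloor$ observations. Candidate $j$ takes values in $\mathcal G(r_j,C)$. It is designed for a class in which $m^*-m\in\mathcal F_{k_j}(\alpha_j)$ and $g\in\mathcal G(r_j,C)$, and there its $L_1$ error should be at most $\psi_j$. We order the candidates so that $\psi_1\le\dots\le\psi_M<1$, and we fix $\eta>0$.

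Let $K$ be a symmetric $C^\infty$ function with support in $[-1,1]$ and integral one, and put $K_h=K(\cdot/h)/h$. We let sufficiently many moments of $K$ vanish, so that

$$\|K_h*g-g\|_1\le c\,h^r\qquad(g\in\mathcal G(r,C),\ 0<h\le1)\tag{2.1}$$

for the finitely many $r$ under consideration. Set $\kappa=2\|K\|_1+\|K'\|_1$.

Each pair $i<j$ is compared as follows. Let $l=i$ if $r_i<r_j$ and $l=j$ otherwise. Define

$$h=\psi_j^{1/r_l},\qquad u=\min\big\{h,\ \max\{\alpha_i,\alpha_j\}\log n\big\},\qquad\varphi=K_h*\operatorname{sign}(\hat g_i-\hat g_j).$$

Then

$$|\varphi|\le\kappa,\qquad|\varphi(y)-\varphi(z)|\le\kappa\min\{1,|y-z|/h\}.\tag{2.2}$$

Both candidates lie in $\mathcal G(r_l,C)$, so (2.1) gives

$$\|\hat g_i-\hat g_j\|_1\le\int\varphi\cdot(\hat g_i-\hat g_j)+c\,\psi_j.\tag{2.3}$$

We estimate $\int\varphi g$ with a surrogate model fitted in class $l$, the rougher of the two classes. Let $\hat m=m+\hat f$, where $\hat f$ minimizes

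$$\frac1{n_1}\sum_{\nu=1}^{n_1}\min\big\{u^2,\ (Y_\nu-m(X_\nu)-f(X_\nu))^2\big\}\tag{2.4}$$

over $\mathcal F_{k_l}(\alpha_l)$ up to $u^2/n$. The tolerance permits a measurable choice from a countable dense subset. From the remaining $n_2=n-n_1$ observations compute

$$Z_\nu=T_{\kappa u/h}\big(\varphi(Y_\nu)-\varphi(\hat m(X_\nu))\big),$$

$$\hat I=\int\varphi(\hat m(x))\,\mathbf P_X(dx)+\frac1{n_2}\sum_{\nu>n_1}Z_\nu,\qquad\hat v=\frac1{n_2}\sum_{\nu>n_1}Z_\nu^2 .$$

Put $V=n^{1-\eta/2}\psi_j^2$. We say that *$j$ eliminates $i$* if either

- $\hat v\le V$ and $|\hat I-\int\varphi\hat g_i|>(\kappa+2)\psi_j$, or
- $\hat v>V$ and $l=i$.

In the first case the data contradict $\hat g_i$. In the second they contradict the class for which $\hat g_i$ was designed. The method returns the candidate with the smallest index which is not eliminated. The index $M$ is never eliminated.

The function $\varphi$ is a smoothed version of the Scheffé set in Devroye and Lugosi (2001). The ordered comparisons follow Lepskii (1991). Smoothing an indicator so that a coarse model becomes an effective control variate is familiar from multilevel Monte Carlo, cf. Giles, Nagapetyan and Ritter (2015).

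## 3. Main results

For $0<\alpha\le1$ and $0\le\sigma\le1$, let $\mathcal D(\alpha,\sigma,k,r,C)$ be the class of all pairs of a model $m$ and a distribution of $(X,Y)$ which satisfy the following assumptions.

**(A1)** $m^*=m+\Delta$ holds $\mathbf P_X$-almost everywhere for some $\Delta\in\mathcal F_k(\alpha)$.

**(A2)** The noise $\epsilon=Y-m^*(X)$ satisfies $\mathbf E|\epsilon|^3\le\sigma^3$ and $\mathbf E\{\exp(\epsilon^2/\max\{\alpha,\sigma\}^2)\,|\,X\}\le3$ almost surely.

**(A3)** $Y$ has a density $g\in\mathcal G(r,C)$.

For $\sigma\le\alpha$ these correspond to the assumptions of Kohler and Krzyżak (2021), with normalized constants and arbitrary $r>0$. The exponential moment is taken at scale $\alpha$, which is how their proof uses their condition (3.3).

An estimate may depend on the $n$ observations, on $m$ and on $\mathbf P_X$. Our upper bounds use this full knowledge. Our lower bounds apply in particular to estimates based on finitely many simulation runs.

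The first result shows that the rate for a perfect model restricts the rate for an infinitely smooth density.

**Theorem 1.** *Let $k>d/2$ and $r>0$, and let $C$ be admissible for $r$. There are $m_0\in C_c^\infty(\mathbb R^d)$, depending only on $d$, and $c>0$ with the following property. For every $n$ and $\alpha\in(0,1]$ there are distributions $P_0,P_1$ with the same $\mathbf P_X$ such that*

- *under $P_0$, $Y=m_0(X)$ and $g\in\mathcal G(r,C)$;*
- *under $P_1$, $Y=m_0(X)+\Delta(X)$ with $\Delta\in\mathcal F_k(\alpha)$, and $g=g_0$;*

*and every estimate satisfies*

$$\max_{P\in\{P_0,P_1\}}\mathbf E_P\|\hat g_n-g\|_1\ge c\cdot\min\Big\{\frac1n,\ \Big(\frac\alpha n\Big)^{\frac r{r+1}}\Big\}.$$

Our main result is that for $\sigma\le\alpha$ there is no other obstacle to adaptation. Let $\Theta_1$ be the set of all $\theta=(a,s,k,r)$ with $0\le a<\infty$, $0\le s\le\infty$, integer $k>d/2$ and $r>0$. Let $\Theta_0=\{\theta\in\Theta_1:s\ge a\}$. With $n^{-\infty}=0$, put

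$$\mathcal D_n(\theta,C)=\mathcal D(n^{-a},n^{-s},k,r,C),\qquad R_n(\hat g_n,\theta,C)=\sup_{\mathcal D_n(\theta,C)}\mathbf E\|\hat g_n-g\|_1 .$$

The *minimax exponent* is

$$\rho^*(\theta)=\inf_{C>0}\ \liminf_{n\to\infty}\frac{-\log\inf_{\hat g_n}R_n(\hat g_n,\theta,C)}{\log n}.$$

A function $\rho:\Theta\to[0,\infty)$ is *attainable on $\Theta$* if one sequence of estimates satisfies

$$R_n(\hat g_n,\theta,C)\le n^{-\rho(\theta)+o(1)}\quad\text{for each }\theta\in\Theta\text{ and each }C>0 .$$

Finally, set

$$\Omega(a,r)=\max\Big\{1,\ (a+1)\frac r{r+1}\Big\}.$$

**Theorem 2.** *Let $\Theta\subseteq\Theta_0$ be arbitrary. A function $\rho:\Theta\to[0,\infty)$ is attainable on $\Theta$ if and only if*

$$\rho(\theta)\le\rho^*(\theta)\tag{3.1}$$

*and*

$$\min\{\rho(\theta),\rho(\theta')\}\le\Omega(a',r)\tag{3.2}$$

*for all $\theta=(a,s,k,r)$ and $\theta'=(a',s',k',r')$ in $\Theta$.*

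**Remark 1.** The proof does not use the value of $\rho^*$, so the theorem applies to any improvement of (1.1) on these classes. Theorem 1 and Lemma 4 below give, on $\Theta_0$,

$$\max\Big\{\frac r{2r+1},\ \min\Big\{s,a+\frac12\Big\}\frac r{r+1}\Big\}\le\rho^*(\theta)\le\Omega(a,r).\tag{3.3}$$

The noise condition for (1.1) corresponds to $s\ge a+k/(2k+d)$. In that case the left-hand side is at least the exponent of (1.1).

**Corollary 1.**

*(a) The function $\min\{\rho^*,1\}$ is attainable on $\Theta_0$.*

*(b) For no $t>1$ is $\min\{\rho^*,t\}$ attainable on $\Theta_0$. This fails already for two classes without noise and with $r\le1$.*

*(c) If $a$ or $r$ is constant on $\Theta\subseteq\Theta_0$, then $\rho^*$ is attainable on $\Theta$.*

*Proof.* Part (a) holds because $\Omega\ge1$. For (b) take $\theta=(3t,\infty,k,1/2)$ and $\theta'=(2t,\infty,k,1)$. Both minimax exponents are at least $t$ by (3.3), whereas $\Omega(2t,1/2)=(2t+1)/3<t$. In (c), $\Omega(a',r)$ equals $\Omega(a,r)$ or $\Omega(a',r')$, so (3.2) follows from (3.3). $\square$

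**Remark 2.** For the two classes in (b), the exponents of (1.1) also exceed $t$. The distributions in Theorem 1 have no noise and a smooth model, so they satisfy the assumptions of Kohler and Krzyżak (2021). Hence no data-dependent choice of the parameters of their estimate can yield (1.1) for all $\alpha_n$ and $r$.

The next theorem shows that the assumption $\sigma\le\alpha$ is what makes free adaptation beyond $n^{-1/2}$ possible.

**Theorem 3.** *The function $\min\{\rho^*,t\}$ is attainable on $\Theta_1$ for $t=1/2$, and for no $t>1/2$. More precisely, let $t>1/2$ and $r'>r\ge5t/(2t-1)$, and set*

$$a=t(1+1/r),\qquad a'=t(1+1/r'),\qquad s=a'-1/2 .$$

*Then $\theta=(a,s,k,r)$ and $\theta'=(a',s,k,r')$ both have minimax exponent at least $t$, but every function $\rho$ attainable on $\{\theta,\theta'\}$ satisfies*

$$\min\{\rho(\theta),\rho(\theta')\}\le a'\frac r{r+1}<t .$$

**Remark 3.** Theorems 2 and 3 do not address logarithmic factors. All results concern the worst case over input distributions. As in Kohler and Krzyżak (2021), these may change with $n$ and need not have a density.

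## 4. Application to deterministic systems

Suppose that $Y$ is a function of $X$, so that $s=\infty$, and fix $k\ge d$. Consider classes with $(a+1)r/(r+1)\ge1$. By Theorem 1 and Lemma 4,

$$\rho^*(\theta)=(a+1)\frac r{r+1}.$$

Condition (3.1) is now the case $\theta=\theta'$ of (3.2), and Theorem 2 becomes fully explicit.

For $t>1$ such that $\{\rho\ge t\}$ is nonempty, let $a_t$ and $r_t$ be the infima of $a$ and $r$ over this set. Taking infima in (3.2) gives

$$(a_t+1)\frac{r_t}{r_t+1}\ge t\qquad\text{for all such }t .$$

Conversely, this condition with $t=\min\{\rho(\theta),\rho(\theta')\}$ gives (3.2). Thus all classes on which an estimate attains the exponent $t>1$ are contained in one class whose minimax exponent is at least $t$. At a given precision beyond $1/n$, no data-dependent procedure covers more of these classes than an estimate tuned to a single one.

As an example, take $\theta'$ with $r'=1$ and $a'=2t-1$, and $\theta$ with $r<1$ and $a=t(1+1/r)-1$. Each class has minimax exponent $t\ge1$. The best exponent attainable on both is $\max\{1,2tr/(r+1)\}$.

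*Table 1. Best exponent attainable simultaneously on the two classes.*

| Minimax exponent $t$ | $r=1/2$ | $r=1/3$ | $r=1/7$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $2$ | $4/3$ | $1$ | $1$ |
| $4$ | $8/3$ | $2$ | $1$ |

For every $t>1$, the choice $r=1/(2t-1)$ gives two classes which separately allow the exponent $t$ and jointly only the exponent $1$. One may keep the exponent $t$ on either class and accept $1$ on the other, so there is no best adaptive estimate.

## 5. Proofs

We call a sequence of numbers *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the class considered. An event is negligible if its probability is.

### 5.1. Auxiliary results

#### 5.1.1. A family of systems which are hard to distinguish

Fix $m_0\in C_c^\infty(\mathbb R^d)$ such that, on $[0,1]^d$,

$$m_0(x)=3x^{(1)}\ \text{ if }x^{(1)}\le1/3,\qquad m_0(x)=3x^{(1)}-2\ \text{ if }x^{(1)}\ge2/3 .$$

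In the next construction the density of $Y$ has ripples of width $h$ when the model is correct. A model error of size $b$ on part of the inputs removes them.

**Lemma 1.** *Let $C$ be admissible for $r$. Let $n,p\in\mathbb N$, $0<h\le1/(24p)$, $0<b\le h$, $0\le\tau\le h$ and $0<W\le1$ satisfy*

$$b\le\alpha p^{-2k/d},\qquad Wb/h\le h^r,\qquad nW\min\{1,b^2/\tau^2\}\le p,$$

*where the minimum is $1$ if $\tau=0$. Then there are distributions $P_\omega$, $\omega\in\{0,1\}^p$, with a common $\mathbf P_X$, which satisfy (A1) with $m=m_0$, (A3) and $|\epsilon|\le\tau$. For $\omega=(0,\dots,0)$ we have $\Delta=0$, and for $\omega=(1,\dots,1)$ we have $g=g_0$. Every estimate satisfies*

$$\max_\omega\mathbf E_\omega\|\hat g_n-g\|_1\ge c\,Wb/h,$$

*where $c$ depends only on $d,k,r,C$.*

*Proof.* Put $\bar b=c_1b$ and $\bar W=c_1W$ with a sufficiently small constant $c_1\in(0,1)$.

*The model errors.* For $\nu=1,\dots,p$, let $I_\nu$ be the interval of length $1/(4p)$ with left endpoint $1/4+(\nu-1)/(2p)$. If $d=1$, set $S_\nu=I_\nu/3$. If $d\ge2$, set $S_\nu=(I_\nu/3)\times\{z_\nu\}$, where $z_1,\dots,z_p\in[0,1]^{d-1}$ have mutual distances at least $cp^{-1/(d-1)}$. In both cases the sets $S_\nu$ have distance at least $\ell=cp^{-2/d}$ from each other and from $\{x^{(1)}\ge2/3\}$.

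Mollification gives smooth functions $0\le\chi_\nu\le1$ which equal $1$ on $S_\nu$, vanish at distance at least $\ell/2$ from $S_\nu$, and have derivatives of order $k$ bounded by $c\ell^{-k}$. Set $\Delta_\omega=\bar b\sum_\nu\omega_\nu\chi_\nu$. Then $\|\Delta_\omega\|_\infty\le\bar b$ and $J_k(\Delta_\omega)\le c\bar bp^{2k/d}$, so $\Delta_\omega\in\mathcal F_k(\alpha)$.

*The distributions.* Let $\xi_1,\xi_2$ be independent with a fixed even density $w$, supported in $[-1,1]$, such that $\sqrt w\in C^\infty(\mathbb R)$. The density $\tilde w$ of $\xi_1+(\tau/h)\xi_2$ is supported in $[-2,2]$ and satisfies $\|\tilde w^{(j)}\|_\infty\le\|w^{(j)}\|_\infty$ for all $j$.

Each $I_\nu$ contains $N=\lfloor1/(24ph)\rfloor\ge1/(48ph)$ nonoverlapping intervals of length $6h$. Denote their centres by $y_{\nu,1},\dots,y_{\nu,N}$ and put

$$\pi_\nu(y)=\frac1{Nh}\sum_{j=1}^N\tilde w\Big(\frac{y-y_{\nu,j}}h\Big).$$

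For each $\nu$, with probability $\bar W/p$, choose $j$ uniformly, let $X$ be the point of $S_\nu$ with $m_0(X)=y_{\nu,j}+h\xi_1$, and set

$$Y=m_0(X)+\Delta_\omega(X)+\tau\xi_2 .$$

In this case $Y$ has density $\pi_\nu(\cdot-\omega_\nu\bar b)$. With the remaining probability $1-\bar W$, draw $Y$ from the density proportional to

$$g_0-\frac{\bar W}p\sum_\nu\pi_\nu(\cdot-\bar b)$$

and set $X=((Y+2)/3,0,\dots,0)$, so that $Y=m_0(X)$. The displayed function is nonnegative, because the subtracted term is supported in $[1/4,3/4]$ and bounded by $48\bar W\|w\|_\infty\le1$.

The distribution of $X$ does not depend on $\omega$, and $Y$ has the density

$$g_\omega=g_0+\sum_\nu(1-\omega_\nu)\zeta_\nu,\qquad\zeta_\nu=\frac{\bar W}p\big(\pi_\nu-\pi_\nu(\cdot-\bar b)\big).$$

The function $\zeta_\nu$ is supported in $I_\nu$, and $\|\zeta_\nu^{(j)}\|_\infty\le c\bar W\bar bh^{-j-1}$ for $j\le r_0+1$. Using this for $j=r_0$ and $j=r_0+1$, we see that $g_\omega-g_0$ is $(r,c\bar W\bar bh^{-r-1})$-smooth. Hence $g_\omega\in\mathcal G(r,C)$.

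*The risk.* The function $\tilde w-\tilde w(\cdot-\bar b/h)$ is supported in $[-3,3]$ and has first moment $-\bar b/h$. Therefore

$$\|\zeta_\nu\|_1\ge\frac{\bar W\bar b}{3ph}.$$

Suppose that $\omega,\omega'$ differ only in coordinate $\nu$. Then $P_\omega$ and $P_{\omega'}$ differ only by a shift of $\tau\xi_2$ by $\bar b$ on the event $\{X\in S_\nu\}$. Their squared Hellinger distance is at most

$$c(\bar W/p)\min\{1,\bar b^2/\tau^2\}\le1/(4n).$$

So their $n$-fold products have total variation distance at most $1/2$, which implies

$$\mathbf E_\omega\int_{I_\nu}|\hat g_n-g_\omega|+\mathbf E_{\omega'}\int_{I_\nu}|\hat g_n-g_{\omega'}|\ge\tfrac12\|\zeta_\nu\|_1 .$$

Averaging over $\omega$ and summing over $\nu$, as in Assouad's lemma (cf. Tsybakov (2009)), gives the lower bound $\bar W\bar b/(12h)$. $\square$

**Lemma 2.** *Let $\sigma\le\alpha\le1$, let $C$ be admissible for $r$, and let $R$ be the minimax risk over $\mathcal D(\alpha,\sigma,k,r,C)$ with $n$ observations. There is $h_0=h_0(d,k)>0$ such that for $0<h\le h_0$*

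$$R\ge c\min\Big\{h^r,\ \frac{\min\{1,\sigma/h\}}{\sqrt n}\Big\},$$

*and, if in addition $h\le\alpha$,*

$$R\ge c\min\Big\{h^r,\ \frac{(\alpha/h)^{d/(2k)}}n\Big\}.$$

*Proof.* We apply Lemma 1, noting that $|\epsilon|\le\tau\le\sigma$ implies (A2). For the first bound we may assume $\sigma>0$, and we take

$$p=1,\qquad\tau=\min\{\sigma,h\},\qquad b=\tau/\sqrt n\le\alpha,\qquad W=\min\{1,h^{r+1}/b\}.$$

For the second we take

$$p=\lfloor(\alpha/h)^{d/(2k)}\rfloor,\qquad\tau=0,\qquad b=h,\qquad W=\min\{h^r,p/n\}.$$

Here $ph\le h^{1-d/(2k)}\le1/24$ for small $h_0$, since $2k>d$. $\square$

#### 5.1.2. A bound on the truncated error of a surrogate model

The next lemma is a truncated version of the optimistic rates of Srebro, Sridharan and Tewari (2010). Write $e_f=|Y-m(X)-f(X)|$. Let $P$ and $P_n$ denote integration with respect to the true and the empirical distribution of $(X,Y)$.

**Lemma 3.** *Assume (A1) and (A2), and let $u>0$. Outside an event which is negligible uniformly in $u,\alpha,\sigma$, the following holds.*

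*(a) Every $\hat f$ which minimizes $P_n\min\{u,e_f\}^2$ over $\mathcal F_k(\alpha)$ up to $u^2/n$ satisfies*

$$P\min\{u,e_{\hat f}\}^2\le c\Big(\sigma^2+u^2\,\frac{(\alpha/u)^{d/k}+\log^2n}n\Big).$$

*(b) If $k\ge d$, every $f\in\mathcal F_k(\alpha)$ satisfies*

$$P\min\{u,e_f\}\le c\,P_n\min\{u,e_f\}+c\,u\big((\alpha/u)^{d/k}+1\big)\frac{\log^2n}n .$$

*Proof.* By Birman and Solomyak (1967), for $2k>d$ and every $\delta>0$ the class $\mathcal F_k(\alpha)$ has a $\delta$-net in the supremum norm on $[0,1]^d$ with at most $\exp(c(\alpha/\delta)^{d/k})$ elements. By Chernoff's bound, any fixed event $A$ satisfies $P(A)\le2P_n(A)+8x/n$ with probability at least $1-e^{-x}$.

Let $\delta_\nu=2^{-\nu}u/3$ for $0\le\nu\le\lceil\log_2n\rceil$. Apply the last inequality to the events $\{e_{f'}>2\delta_\nu\}$, with $f'$ in a $\delta_\nu$-net. The union bound shows that, outside a negligible event, for all $f\in\mathcal F_k(\alpha)$ and all $\nu$,

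$$P\{e_f>3\delta_\nu\}\le2P_n\{e_f>\delta_\nu\}+c\,\frac{(\alpha/\delta_\nu)^{d/k}+\log^2n}n .$$

For $z\ge0$ and $q\in\{1,2\}$ we have

$$\min\{u,z\}^q\le(u/n)^q+\sum_\nu(6\delta_\nu)^qI_{\{z>3\delta_\nu\}},\qquad\sum_\nu\delta_\nu^qI_{\{z>\delta_\nu\}}\le2\min\{u,z\}^q .$$

Consequently,

$$P\min\{u,e_f\}^q\le c\,P_n\min\{u,e_f\}^q+\frac cn\sum_\nu\delta_\nu^q\big((\alpha/\delta_\nu)^{d/k}+\log^2n\big).$$

For $q=1$ and $k\ge d$ this gives (b). For $q=2$ the sum is at most a constant times its first term, because $d/k<2$. Moreover, comparison with $f=\Delta$ and Bernstein's inequality give, outside a negligible event,

$$P_n\min\{u,e_{\hat f}\}^2\le P_n\min\{u,|\epsilon|\}^2+\frac{u^2}n\le2\sigma^2+c\,u^2\frac{\log^2n}n .$$

This proves (a). $\square$

#### 5.1.3. Bounds on the minimax exponent

**Lemma 4.** *The lower bound in (3.3) holds on $\Theta_0$. If $s=\infty$ and $k\ge d$, then also $\rho^*(\theta)\ge(a+1)r/(r+1)$.*

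*Proof.* The exponent $r/(2r+1)$ is attained by the standard kernel estimate. For any estimated surrogate $\hat m$, the estimate $\hat g_n=\int K_h(\cdot-\hat m(x))\,\mathbf P_X(dx)$ satisfies

$$\mathbf E\|\hat g_n-g\|_1\le c\,h^r+\|K'\|_1\,\mathbf E|Y-\hat m(X)|/h ,$$

as in the proof of Corollary 1 of Kohler and Krzyżak (2021). If $\mathbf E|Y-\hat m(X)|\le n^{-e+o(1)}$ for some $e\ge0$, then $h=n^{-e/(r+1)}$ gives the exponent $er/(r+1)$.

Use Lemma 3(a) with $u=\alpha\log n$. Since $e_f\le|\epsilon|+2\alpha$, assumption (A2) shows that $P(e_fI_{\{e_f>u\}})$ is negligible uniformly in $f$. Thus we can take $e=\min\{s,a+1/2\}$.

If $s=\infty$ and $k\ge d$, choose $\hat f\in\mathcal F_k(\alpha)$ with $P_ne_{\hat f}\le\alpha/n$. Lemma 3(b) with $u=2\alpha$ shows that we can take $e=a+1$. $\square$

### 5.2. A general result on the selection method

**Theorem 4.** *Let $\Theta=\{\theta_1,\dots,\theta_M\}\subseteq\Theta_0$, and let the numbers $\rho_j=\rho(\theta_j)\ge0$ satisfy (3.1) and (3.2). Let $C$ be admissible for all $r_j$, and let $\eta>0$. Then there are estimates such that, for all $j$ and all large $n$,*

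$$R_n(\hat g_n,\theta_j,C)\le c\,n^{-\rho_j+\eta}.$$

*Proof.* Our estimate is a density, so its error is at most $2$. We may therefore discard all $j$ with $\rho_j\le\eta$, and return $g_0$ if none is left. Order the remaining indices so that $\rho_1\ge\dots\ge\rho_M$. We apply the method of Section 2 with $\alpha_j=n^{-a_j}$ and $\psi_j=n^{-\rho_j+\eta}$. Write $\sigma_j=n^{-s_j}$. "Under $\theta_j$" means uniformly over $\mathcal D_n(\theta_j,C)$, and $n$ is always large.

*Step 1: the candidates.* We construct $\hat g_j\in\mathcal G(r_j,C)$ such that under $\theta_j$, outside a negligible event,

$$\|\hat g_j-g\|_1\le\psi_j.\tag{5.1}$$

We use the majority device of Nemirovsky and Yudin (1983). Split the first half of the sample into $\lceil\log^2n\rceil$ blocks of size $n'=\lfloor n_1/\lceil\log^2n\rceil\rfloor$. Since $\mathcal D_n(\theta_j,C)\subseteq\mathcal D_{n'}(\theta_j,C)$, condition (3.1) provides an estimate on each block with risk at most

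$$(n')^{-\rho_j+\eta/2}\le\psi_j/16 .$$

By the inequalities of Markov and Hoeffding, outside a negligible event more than half of these estimates lie within $\psi_j/4$ of $g$.

Fix a dense sequence in $\mathcal G(r_j,C)$. Let $\hat g_j$ be its first member which lies within $\psi_j/2$ of more than half of the block estimates, or $g_0$ if there is none. Outside the negligible event such a member exists. Two majorities intersect, so (5.1) follows.

In Steps 2 to 4 we fix $i<j$ and use the notation of Section 2.

*Step 2: the range of $Z_\nu$.* We claim that

$$u/h\le n^{1-\rho_j}\log n=n^{1-\eta}\psi_j\log n.\tag{5.2}$$

Put $a=\min\{a_i,a_j\}$. Since $\rho_j=\min\{\rho_i,\rho_j\}$, condition (3.2), including its case $\theta=\theta'$, gives $\rho_j\le\Omega(a,r_l)$. If $\rho_j\le1$, then (5.2) follows from $u\le h$. Otherwise $\rho_j(1+1/r_l)\le a+1$, and

$$u/h\le n^{-a+\rho_j/r_l}\log n\le n^{1-\rho_j}\log n .$$

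*Step 3: the second moment of $Z_\nu$.* Let $v$ be the conditional expectation of $Z_\nu^2$ given the first half of the sample. We claim that under $\theta_l$, outside a negligible event,

$$v\le c\,n^{1-\eta}\psi_j^2\le V/2.\tag{5.3}$$

By (2.2), $|Z_\nu|\le(\kappa/h)\min\{u,|Y_\nu-\hat m(X_\nu)|\}\le\kappa$. Hence Lemma 3(a) yields

$$v\le c\Big(\min\Big\{1,\frac{\sigma_l^2}{h^2}\Big\}+\frac{u^2}{h^2}\cdot\frac{(\alpha_l/u)^{d/k_l}}n+\frac{u^2}{h^2}\cdot\frac{\log^2n}n\Big).\tag{5.4}$$

By (5.2), the third term is at most $n^{1-2\eta}\psi_j^2\log^4n$. The same is true of the second term if $u\ge\alpha_l$. If $u<\alpha_l$, then $u=h$, and the second term equals $(\alpha_l/h)^{d/k_l}/n$.

We bound the remaining terms by using the lower bounds of Lemma 2. Since $\rho_j\le\rho_l\le\rho^*(\theta_l)$, the minimax risk over $\mathcal D_n(\theta_l,C)$ is at most

$$n^{-\rho_j+\eta/2}=n^{-\eta/2}\psi_j=n^{-\eta/2}h^{r_l}.$$

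Also $h\to0$. So for large $n$ neither minimum in Lemma 2 can be attained by its first entry, and we conclude that

$$\min\Big\{1,\frac{\sigma_l^2}{h^2}\Big\}\le c\,n^{1-\eta}\psi_j^2,\qquad\frac{(\alpha_l/h)^{d/k_l}}n\le c\,n^{1-\eta}\psi_j^2\quad\text{if }h\le\alpha_l .$$

Together with (5.4) this proves (5.3).

*Step 4: the accuracy of a comparison.* We claim that, outside a negligible event,

$$\hat v\le V\qquad\text{under }\theta_l,\tag{5.5}$$

$$\hat v\le V\ \Longrightarrow\ \Big|\hat I-\int\varphi g\Big|\le2\psi_j\qquad\text{under }\theta_i\text{ and under }\theta_j.\tag{5.6}$$

Condition on the first half of the sample. The $Z_\nu$ are then independent, identically distributed and bounded by $B=\kappa u/h$. By (5.2),

$$\frac{n_2V}{B^2}\ge c\,\frac{n^{3\eta/2}}{\log^2n},\qquad\frac{n_2\psi_j^2}{V+B\psi_j}\ge c\,n^{\eta/2}.$$

By the first inequality and Chernoff's bounds, $\{\hat v>V\}$ is negligible when $v\le V/2$, and $\{\hat v\le V\}$ is negligible when $v>2V$. In view of (5.3), this proves (5.5). When $v\le2V$, the second inequality and Bernstein's inequality show that the average of the $Z_\nu$ lies within $\psi_j$ of its conditional expectation, outside a negligible event.

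Without truncation, the conditional expectation of $\hat I$ would be $\int\varphi g$. By (2.2), truncation has an effect only if $u<h$ and $|Y-\hat m(X)|>u$. In that case

$$|\epsilon|>\max\{\alpha_i,\alpha_j\}(\log n-2).$$

Under both $\theta_i$ and $\theta_j$ this event is negligible by (A2). The bias of $\hat I$ is therefore at most $\psi_j$, and (5.6) follows.

*Step 5: the selected candidate.* Work under $\theta_{j_0}$. Exclude the finitely many negligible events in (5.1) for $j_0$ and in (5.5) and (5.6) for the pairs containing $j_0$.

First, no $j>j_0$ eliminates $j_0$. Indeed, if $\hat v>V$, then $l\ne j_0$ by (5.5). If $\hat v\le V$, then

$$\Big|\hat I-\int\varphi\hat g_{j_0}\Big|\le2\psi_j+\kappa\psi_{j_0}\le(\kappa+2)\psi_j .$$

So the selected index $i$ is at most $j_0$. If $i=j_0$, the error is at most $\psi_{j_0}$.

If $i<j_0$, consider the pair $(i,j_0)$. We have $\hat v\le V$. For $l=j_0$ this is (5.5), and for $l=i$ it holds because $i$ was not eliminated. The elimination rule and (5.6) now give

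$$\Big|\int\varphi\cdot(\hat g_i-g)\Big|\le(\kappa+4)\psi_{j_0}.$$

By (2.3) and (5.1), $\|\hat g_i-g\|_1\le c\,\psi_{j_0}$. On the excluded events the error is at most $2$, and the theorem follows. $\square$

### 5.3. Proof of Theorem 1

Put $e=\min\{1/n,(\alpha/n)^{r/(r+1)}\}$. Apply Lemma 1 with

$$p=1,\quad\tau=0,\quad h=e^{1/r}/24,\quad b=\min\{\alpha,h\},\quad W=\min\{1/n,\ h^{r+1}/b\}.$$

Since $\alpha/n\ge e^{1+1/r}$, we obtain

$$Wb/h=\min\{1/n,\ \alpha/(nh),\ h^r\}\ge24^{-r}e .\qquad\square$$

### 5.4. Proof of Theorem 2

Condition (3.1) is necessary by definition. For (3.2), apply Theorem 1 with $\alpha=n^{-a'}$, Sobolev order $k'$ and smoothness $r$. For large $C$ we have $(m_0,P_0)\in\mathcal D_n(\theta,C)$ and $(m_0,P_1)\in\mathcal D_n(\theta',C)$. Hence one of the two risks is at least $c\,n^{-\Omega(a',r)}$.

For sufficiency we approximate $\Theta$ by finite sets.

*Step 1: regularity of $\rho^*$.* By inclusion of the classes, $\rho^*$ is nondecreasing in $a$, $s$ and $r$ on $\Theta_1$. For $0<\lambda<1$, the class $\mathcal D_n((\lambda a,\lambda s,k,r),C)$ is contained in $\mathcal D_{\lfloor n^\lambda\rfloor}(\theta,C)$. Using only $\lfloor n^\lambda\rfloor$ observations, we get

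$$\rho^*(\lambda a,\lambda s,k,r)\ge\lambda\rho^*(a,s,k,r).\tag{5.7}$$

Let $\mathcal R$ be the set of all discontinuity points of the monotone functions $r\mapsto\rho^*(a,s,k,r)$, where $a$ is rational, $s$ is rational or infinite, and $k$ is arbitrary. This set is countable, and we fix an enumeration of it.

*Step 2: rounding.* For an integer $L\ge2$ put $\lambda_L=1-1/L$. Let $\Theta^{(L)}$ consist of those $\theta\in\Theta$ for which $k\le L$ and $a,s,r\in\{0,\infty\}\cup[1/L,L]$. Every $\theta\in\Theta$ belongs to $\Theta^{(L)}$ for all large $L$.

Form a finite grid from $\infty$, the numbers $j/L^2$ with $0\le j\le L^3$, and the first $L$ elements of $\mathcal R$. For $\theta\in\Theta^{(L)}$, obtain $\theta_L=(a_L,s_L,k,r_L)$ by rounding $a,s,r$ down to this grid. Rounding preserves $s\ge a$, and each coordinate keeps at least the fraction $\lambda_L$ of its value. We claim that

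$$\liminf_{L\to\infty}\rho^*(\theta_L)\ge\rho^*(\theta).\tag{5.8}$$

Fix $\lambda<1$ and choose rational $\tilde a\in[\lambda a,a]$ and $\tilde s\in[\lambda s,s]$, with $\tilde s=\infty$ if $s=\infty$. By monotonicity and (5.7),

$$\rho^*(\theta_L)\ge\lambda_L\,\rho^*(\tilde a,\tilde s,k,r_L)\ \longrightarrow\ \rho^*(\tilde a,\tilde s,k,r)\ge\lambda\rho^*(\theta).$$

The convergence holds by continuity if $r\notin\mathcal R$, and because eventually $r_L=r$ if $r\in\mathcal R$. Letting $\lambda\to1$ proves (5.8).

*Step 3: a diagonal sequence.* On the finite set of rounded parameters define

$$\rho_L(\vartheta)=\min\Big\{\rho^*(\vartheta),\ \lambda_L^2\sup\{\rho(\theta):\theta\in\Theta^{(L)},\ \theta_L=\vartheta\}\Big\}.$$

This function satisfies (3.1). It also satisfies (3.2), because $\Omega(a'_L,r_L)\ge\lambda_L^2\,\Omega(a',r)$.

Apply Theorem 4 with $\eta=1/L$ and an admissible $C_L\ge L$. We obtain estimates $\hat g_n^{(L)}$ and integers $N_2<N_3<\dots$ such that

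$$R_n(\hat g_n^{(L)},\vartheta,C_L)\le n^{-\rho_L(\vartheta)+2/L}$$

for all rounded $\vartheta$ and all $n\ge N_L$. Use $\hat g_n^{(L)}$ when $N_L\le n<N_{L+1}$.

For fixed $\theta$ and $C$ and large $L$, we have $\mathcal D_n(\theta,C)\subseteq\mathcal D_n(\theta_L,C_L)$. Moreover, $\liminf_L\rho_L(\theta_L)\ge\rho(\theta)$ by (5.8) and (3.1). Hence $\rho$ is attained. $\square$

### 5.5. Proof of Theorem 3

*Step 1: $\min\{\rho^*,1/2\}$ is attainable.* For finitely many classes take the candidates from Step 1 of the proof of Theorem 4, which does not use $s\ge a$. Choose among them by the minimum distance method, applied to the second half of the sample. By Devroye and Lugosi (2001, Chapter 6), the conditional expected error is at most

$$3\min_j\|\hat g_j-g\|_1+c\sqrt{\log(2M)/n}.$$

This gives the conclusion of Theorem 4 on $\Theta_1$ whenever $\rho_j\le\min\{\rho^*(\theta_j),1/2\}$. The approximation in Section 5.4 then applies unchanged.

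*Step 2: the minimax exponents.* In both classes $\alpha\le\sigma$, so (A1) and (A2) give $\mathbf E(Y-m(X))^4\le c\sigma^4$. Define

$$U_\nu(y)=K_h(y-Y_\nu)-K_h(y-m(X_\nu))+(Y_\nu-m(X_\nu))\,(K_h)'(y-m(X_\nu))$$

and

$$\hat g_n(y)=I_{[0,1]}(y)\Big(\int K_h(y-m(x))\,\mathbf P_X(dx)+\frac1n\sum_{\nu=1}^nU_\nu(y)\Big).$$

On $[0,1]$ we have

$$\mathbf E\hat g_n(y)=(K_h*g)(y)+\mathbf E\{\Delta(X)(K_h)'(y-m(X))\}.$$

Taylor's formula gives $\|U_\nu\|_2\le c\,(Y_\nu-m(X_\nu))^2h^{-5/2}$. Bounding the $L_1$ norm on $[0,1]$ by the $L_2$ norm, we get

$$\mathbf E\|\hat g_n-g\|_1\le c\Big(h^r+\frac\alpha h+\frac{\sigma^2}{\sqrt n\,h^{5/2}}\Big).$$

For $\theta$ take $h=n^{-t/r}$. The first two terms equal $n^{-t}$. The third is at most $n^{-t}$, since $s>t-1/2$ and $5t/(2r)\le t-1/2$. The same calculation with $h=n^{-t/r'}$ applies to $\theta'$.

*Step 3: the lower bound.* Apply Lemma 1 with smoothness $r$ and

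$$p=W=1,\qquad\tau=n^{-s},\qquad b=\alpha=n^{-a'}=\tau/\sqrt n,\qquad h=b^{1/(r+1)}.$$

The condition $\tau\le h$ holds because $sr>(t-1/2)r\ge5t/2>1/2$. The other conditions hold for large $n$. For large $C$, the two resulting systems belong to $\mathcal D_n(\theta,C)$ and $\mathcal D_n(\theta',C)$, respectively. Hence one of the two risks is at least $cb/h=c\,n^{-a'r/(r+1)}$. Finally, $a'r/(r+1)<ar/(r+1)=t$. $\square$
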